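# An order barrier for Kronecker product splitting of generalized Adams and backward differentiation methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Kronecker product splitting iterations assumes that the time pencil of a boundary value method has all its eigenvalues in the right half-plane. We examine this assumption for the $k$-step generalized Adams and backward differentiation methods, with their standard additional equations, on a uniform grid of $m\ge k$ steps. We prove that it fails for every $k\ge100$ and every $m\ge k$. As $k\to\infty$, at least $(1/3-o(1))k$ eigenvalues lie in the left half-plane. On compact subsets of that half-plane their distribution converges, uniformly in $m$, to an explicit measure on the curve $|1-e^\lambda|=1$. Suppose that the scaled spatial matrix has one eigenvalue in $[0,1]$ and one in $[12,\infty)$. Then the two-parameter splitting diverges for all positive parameters when $k\ge100$, and the three-parameter splitting diverges for all admissible parameters when $k$ is sufficiently large. In contrast, the assumption holds for the fifth-order Adams method for every $m\ge6$.

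**AMS subject classifications:** 65F10, 65L06, 65L20, 15B05

**Key words:** Boundary value methods, Kronecker product splitting, order barrier, eigenvalue distribution, convergence analysis.

## 1. Introduction

We are concerned with time-dependent linear systems (TDLSs)
$$M\dot U(t)=-KU(t)+f(t),\qquad U(0)=U_0,$$
with $M$ nonsingular. A boundary value method (BVM) [1] with $m$ steps of size $\tau$ turns such a system into one linear system with matrix
$$Q=A\otimes M+\tau B\otimes K,\qquad A,B\in\mathbb R^{(m+1)\times(m+1)}.$$

Jiang, Zhang and Zhou [2] solve it by the matrix splitting Kronecker product (MSKP) method. Its iteration matrix is
$$T(\alpha,\beta,\omega)=I-\frac{(\alpha+\beta)(2-\omega)}{2}\big[(A+\alpha B)\otimes(\tau K+\beta M)\big]^{-1}Q,\tag{1.1}$$
where $\alpha,\beta>0$ and $0\le\omega<2$ are predicted by kernel learning. The case $\omega=0$ is Chen's generalized Kronecker product splitting (GKPS) [3], which contains the KPS method [4] for $\alpha=\beta$.

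The convergence theorem in [2] assumes that the eigenvalues of $B^{-1}A$ have positive real parts. Since the row of $B$ belonging to the initial condition is zero, we call the roots of $\det(A-\lambda B)$ the *eigenvalues of the BVM* and read the assumption as follows.

**(H)** All eigenvalues of the BVM have positive real parts.

There is good reason to expect (H). BVMs were introduced to escape Dahlquist's barriers, and their main formulas can be A-stable in a generalized sense at every order [1, 5]. The two standard families are the generalized Adams methods (GAMs) and the generalized backward differentiation formulas (GBDFs).

However, $A$ and $B$ also contain additional initial and final equations, whose effect has been studied mainly for individual methods [6]. The closest earlier result is that of Watts and Shampine [7]. For $m=k$ the GAM is their block Newton–Cotes method, which is A-stable for $k\le8$ but not for $k=9,10$. Beam and Warming [8] describe the spectrum for a fixed stencil as $m\to\infty$. The instability of high-order one-sided differences is familiar from computation, and off-grid points have been used to obtain stable high-order schemes [9, 10]. To our knowledge, no earlier theorem decides (H) for all high orders and all grids, or whether tuning $(\alpha,\beta,\omega)$ can compensate for its failure.

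We answer both questions for GAMs and GBDFs with the standard additional equations.

- For $k\ge100$ and $m\ge k$, a fixed rectangle in the left half-plane contains an eigenvalue (Theorem 3.1).
- As $k\to\infty$, the eigenvalues in compact subsets of the left half-plane have a limiting distribution. It is the same for both families and does not depend on $m$ (Theorem 3.2).
- If $\tau M^{-1}K$ has eigenvalues in $[0,1]$ and in $[12,\infty)$, no parameters make GKPS converge for $k\ge100$, or MSKP for sufficiently large $k$ (Theorem 3.3).
- The fifth-order GAM used in [2] satisfies (H) for all $m\ge6$ (Theorem 4.1).

Section 2 derives the main tool, an exact characteristic function with bounds independent of $m$. Section 3 applies it to high-order methods. Section 4 treats two examples, and Section 5 lists what remains open.

## 2. Characteristic function of BVMs

In this section, we reduce the eigenvalue problem to a scalar equation.

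### 2.1 Discretization of TDLSs

Let $m\ge k\ge3$, and put
$$\text{GAM: }\ \nu=\lceil k/2\rceil,\ \varepsilon=1;\qquad \text{GBDF: }\ \nu=\lfloor k/2\rfloor+1,\ \varepsilon=0;\qquad N=k+1+\varepsilon.$$
For $y=(y_0,\dots,y_m)^T$ and $1\le n\le m$, let $P_n$ be the polynomial of degree at most $k$ interpolating $y$ at the $k+1$ consecutive integers starting at $\min\{\max\{n-\nu,0\},m-k\}$. The matrices are defined by $(Ay)_0=y_0$, $(By)_0=0$ and
$$\text{GAM: }\ (Ay)_n=y_n-y_{n-1},\quad (By)_n=\int_{n-1}^nP_n(t)\,dt,$$
$$\text{GBDF: }\ (Ay)_n=P_n'(n),\quad (By)_n=y_n.$$
These are the standard methods of order $k+\varepsilon$ [1]. The GAM with $k=4$ is the method GAM-5 of [2].

Let $E$ be the shift, $(Ey)_n=y_{n+1}$. The interior rows of $A$ and $B$ are $a(E)$ and $b(E)$ for Laurent polynomials $a,b$. Write
$$L(\kappa)=a(\kappa)-zb(\kappa)=\sum_{j=-\nu}^{k-\nu}L_j\kappa^j,\qquad z=-\xi+i\eta.$$
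We extend $y$ to $\mathbb Z$ by $y_n=P_1(n)$ for $n<0$ and $y_n=P_m(n)$ for $n>m$. Then the additional equations take the same form as the main one:
$$((A-zB)y)_n=(L(E)y)_n,\qquad 1\le n\le m.\tag{2.1}$$
The order conditions are $b(1)=1$ and
$$a(\kappa)-b(\kappa)\log\kappa=O\big((\kappa-1)^N\big),\qquad\kappa\to1.\tag{2.2}$$

### 2.2 Properties of the main formula

We call $L$ *$c$-sectorial* if there is a real $\psi$ with $\operatorname{Re}(e^{i\psi}L(\kappa))\ge c>0$ on $|\kappa|=1$. Put $\Lambda=(\sum_{j\ge1}|L_j|^2)^{1/2}$.

**Lemma 2.1.**

1. *For GBDFs, $\Lambda\le1.3$, and $L$ is $\xi$-sectorial if $\xi>0$.*
2. *For GAMs, $\Lambda\le0.27|z|$, and $L$ is $0.4$-sectorial if $\xi\ge1.6$ and $|\eta|\le2.25$.*
3. *For GAMs and each compact subset of $\{\operatorname{Re}z<0\}$, there is $c>0$ such that $L$ is $c$-sectorial throughout this set for all large $k$.*

*Proof.* Let $\Pi(t)=\prod_{j=-\nu}^{k-\nu}(t-j)$. Since $|\Pi'(j)|=k!/\binom{k}{\nu+j}$ and $\nu\ge k/2$, we have $|\Pi'(j)|\ge|\Pi'(0)|$ for $j\ge0$.

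(1) For $j\ne0$, the coefficients of $a$ are $a_j=-\Pi'(0)/(j\Pi'(j))$. Thus $|a_j|\le1/j$ for $j\ge1$, and $\Lambda\le\pi/\sqrt6<1.3$.

It remains to check the known inequality $\operatorname{Re}a(e^{i\theta})\ge0$ [5]. This cosine polynomial has degree $\nu$. By (2.2) and evenness it is $O(\theta^{2\nu})$, so it is a multiple of $(1-\cos\theta)^\nu$. The multiple is positive because $a_{-\nu}$ has sign $(-1)^\nu$.

(2) On $[-1,0]$, pairing the factors $t\pm j$ gives $|\Pi(t)/\Pi'(0)|\le|t|(1-t^2)$. Hence, for $j\ge1$,
$$|b_j|\le\int_0^1\frac{t(1-t^2)}{j+t}\,dt\le\frac{2}{j+1}\int_0^1t(1-t)\,dt=\frac1{3(j+1)},$$
and $\Lambda\le0.27|z|$.

Put $\kappa=e^{2iu}$ with $|u|\le\pi/2$. Integrating Bessel's interpolation formula, with one more Newton term when $k$ is even, gives
$$b=e^{-iu}s_k(u)+\mathbf 1_{\{k\text{ even}\}}\gamma_\nu\sin^{2\nu}u,\qquad s_k(u)=\cos u\sum_{j=0}^{\nu-1}\gamma_j\sin^{2j}u,$$
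where
$$0<\gamma_j=\frac{4^j}{(2j)!}\int_0^1\prod_{l=1}^j\Big[(l-\tfrac12)^2-(t-\tfrac12)^2\Big]dt\le4^{-j}\binom{2j}{j}.$$
The full series converges locally uniformly to an analytic function on $|u|<\pi/2$. By (2.2), the limit of $s_k$ is $\sin u/u$. With Cusa's inequality we obtain
$$\cos u\le s_k(u)\le\frac{\sin u}{u}\le\frac{2+\cos u}{3}.\tag{2.3}$$

Write $C=\cos u$ and $S=|\sin u|$. For the stated $z$,
$$\operatorname{Re}L\ge2S^2+s_k(1.6C-2.25S).$$
If the bracket is nonnegative, then $s_k\ge C$ gives $\operatorname{Re}L\ge1.6-1.125>0.4$. Otherwise $C<0.82$. Then (2.3) and $\frac34(2+C)S\le S^2+\frac9{64}(2+C)^2$ give
$$\operatorname{Re}L\ge1-C^2-\tfrac9{64}(2+C)^2+\tfrac8{15}(2C+C^2).$$
The right side is concave in $C$ and exceeds $0.43$ at $C=0$ and at $C=0.82$.

(3) Fix $z$ with $\xi>0$, and let $L_\infty(u)=e^{-iu}\frac{\sin u}{u}(2iu-z)$. Its argument is $\arctan((2u-\eta)/\xi)-u$. Between two points of $[-\pi/2,\pi/2]$, the two terms increase by amounts in $(0,\pi)$ and $(0,\pi]$. So the argument varies by less than $\pi$, and $\operatorname{Re}(e^{i\psi}L_\infty)\ge3c$ for some $\psi$ and $c>0$.

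At $u=\pm\pi/2$ we have $a=2$, which is the mean of $L_\infty(\pi/2)$ and $L_\infty(-\pi/2)$. Hence $\operatorname{Re}(e^{i\psi}a)\ge2c$ near both endpoints. By (2.3), $L$ is a convex combination of $a$ and $L_\infty$, up to an error at most $|z|\gamma_\nu\to0$. Away from the endpoints, $L\to L_\infty$ uniformly. Thus $\operatorname{Re}(e^{i\psi}L)\ge3c/2$ for large $k$.

Since $|b|\le3/2$, the bound $c$ holds on a disc about $z$ that is independent of $k$. Compactness finishes the proof. ∎

### 2.3 Integral representation

We use the fact that high differences of an extrapolated sequence satisfy Dirichlet conditions. This device also appears in the analysis of outflow boundaries [11].

**Lemma 2.2.** *Let $\operatorname{Re}z<0$, and let $L$ be $c$-sectorial. There is a polynomial $g(\kappa)=1+\sum_{j=1}^{k-\nu}g_j\kappa^j$, with coefficients analytic near $z$ and $|g_j|\le\Lambda/c$, such that*
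$$F(z)=-\operatorname*{Res}_{\kappa=1}\frac{g(\kappa)}{\kappa(1-\kappa)^{k+1}L(\kappa)}\tag{2.4}$$
*equals $\det(A-zB)$ times an analytic function that does not vanish near $z$.*

*Proof.* Let $y$ satisfy rows $1,\dots,m$ of $(A-zB)y=0$, and extend it as above. Put
$$r=L(E)y,\qquad d=(1-E)^{k+1}y.$$
Then $r_1=\dots=r_m=0$, the sequence $d$ vanishes outside $\{0,\dots,m-k-1\}$, and $L(E)d=(1-E)^{k+1}r$.

If $m>k$, it follows that $(L(E)d)_0=r_0$ and $(L(E)d)_j=0$ for $1\le j<m-k$. Parseval's identity gives
$$c\|d\|_2^2\le|\langle L(E)d,d\rangle|=|r_0||d_0|.$$
So $\|d\|_2\le|r_0|/c$. This also holds for $m=k$, where $d=0$.

Define $g_0=r_0$ and $g_j=(L(E)d)_{-j}=\sum_{l\ge0}L_{l+j}d_l$ for $j\ge1$. Then $g_j=0$ for $j>k-\nu$, and $|g_j|\le\Lambda|r_0|/c$ for $j\ge1$. Since $r_1=\dots=r_k=0$, comparing coefficients gives
$$\sum_{n\le0}r_n\kappa^{-n}=\frac{g(\kappa)}{(1-\kappa)^{k+1}}.$$
By the residue theorem, $r_n=-\operatorname{Res}_{\kappa=1}\kappa^{n-1}g(\kappa)(1-\kappa)^{-k-1}$ for $n\le0$. As $L(1)=-z\ne0$, the operator $L(E)$ is injective on polynomials. Therefore
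$$P_1(n)=-\operatorname*{Res}_{\kappa=1}\frac{\kappa^{n-1}g(\kappa)}{(1-\kappa)^{k+1}L(\kappa)},\tag{2.5}$$
because both sides are polynomials in $n$ whose images under $L(E)$ equal $r_n$ for $n\le0$.

If $r_0=0$, then $d=0$, $g=0$ and $P_1=0$, so $y=0$. Hence the matrix $W(z)$ obtained from $A-zB$ by replacing row $0$ with the functional $y\mapsto r_0$ is nonsingular. Normalize $r_0=1$. Then $y$ and $g$ are analytic in $z$. Cramer's rule and (2.5) give $F(z)=y_0=\det(A-zB)/\det W(z)$. ∎

If $\xi\ge1.6$ and $|\eta|\le2.25$, then $|z|\le1.73\xi$. For both families, Lemmas 2.1 and 2.2 then yield
$$|g_j|\le1.2\xi,\qquad|g(e^z)-1|\le\frac{1.2\xi}{e^\xi-1}<\frac12.\tag{2.6}$$

The next formula uses the same kernel as Schröder's classical integral for the Gregory coefficients.

**Lemma 2.3.** *Under the assumptions of Lemma 2.2, if $|\eta|\ne\pi$, then*
$$F(z)=\Big(\frac{-z}{N}\Big)^{\varepsilon}\left[\mathbf 1_{\{|\eta|<\pi\}}\frac{(Ne^z)^\varepsilon g(e^z)}{(1-e^z)^N}-(-1)^\varepsilon J(z)\right],\tag{2.7}$$
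*where*
$$J(z)=N^\varepsilon\int_0^\infty\frac{t^{\varepsilon-1}g(-t)}{(1+t)^ND(t)}\,dt,\qquad D(t)=(\log t-z)^2+\pi^2.$$

*Proof.* By (2.2),
$$\frac1{L(\kappa)}=\Big(\frac{\kappa\log\kappa}{\kappa-1}\Big)^\varepsilon\frac1{\log\kappa-z}+O\big((\kappa-1)^{k+1}\big).$$
With $G(\kappa)=\kappa^\varepsilon g(\kappa)(1-\kappa)^{-N}$, formula (2.4) becomes
$$F(z)=-\operatorname*{Res}_{\kappa=1}\Psi(\kappa),\qquad \Psi(\kappa)=\frac{G(\kappa)}{\kappa}\Big(\frac{(-z)^\varepsilon}{\log\kappa-z}-\varepsilon\Big).\tag{2.8}$$

Cut the plane along $(-\infty,0]$. We have $\kappa\Psi(\kappa)\to0$ both at $0$ and at $\infty$. The only other possible pole is $e^z$, which occurs when $|\eta|<\pi$ and has residue $(-z)^\varepsilon G(e^z)$. The sum of the residues equals
$$\frac1{2\pi i}\int_0^\infty\big[\Psi(-t+i0)-\Psi(-t-i0)\big]dt=(-z)^\varepsilon\int_0^\infty\frac{G(-t)}{tD(t)}\,dt.$$
Solving for the residue at $1$ gives (2.7). ∎

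**Remark 2.1.** The number of steps $m$ enters (2.7) only through $g$, and our bounds on $g$ do not depend on $m$. This is why the results below hold on every grid.

## 3. Solving TDLSs with high-order BVMs

In this section, we locate eigenvalues in the left half-plane and then determine their effect on (1.1). All statements apply to both families of Section 2.1.

### 3.1 Existence of unstable eigenvalues

**Theorem 3.1.** *For every $k\ge100$ and $m\ge k$, the BVM has an eigenvalue $\lambda$ with*
$$-3.2\le\operatorname{Re}\lambda\le-1.6,\qquad1.2\le\operatorname{Im}\lambda\le2.25.$$
*In particular, (H) fails.*

*Proof.* We rewrite $F=0$ as a fixed point equation. Let $q=\lfloor k/100\rfloor$, so that $100q<N\le201q$. For $\zeta$ in the rectangle
$$\mathcal R=\{-8q\le\operatorname{Re}\zeta\le2q,\ \ 10q\le\operatorname{Im}\zeta\le17q\},$$
put
$$w=N(1-e^{-\zeta/N})=\zeta\int_0^1e^{-t\zeta/N}dt,\qquad z=\log(w/N).$$
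The integral has modulus in $[0.96,1.05]$ and argument in $[-0.17,0]$. Also $10q\le|\zeta|\le18.8q$ and $1.37\le\arg\zeta\le2.25$. Thus
$$9q\le|w|\le20q,\qquad1.6\le\xi\le3.2,\qquad1.2\le\eta\le2.25.\tag{3.1}$$
So (2.6) applies, and $|g_j|\le4$. Since $(1-e^z)^{-N}=e^\zeta$, the equation $F(z)=0$ reads
$$w^\varepsilon g(e^z)e^\zeta=(-1)^\varepsilon J(z).\tag{3.2}$$

To estimate $J$, put $t=\sigma/N$ and $\ell=\log(\sigma/|w|)$. Then $|D|\ge\operatorname{Re}D\ge\ell^2+4.8$, and
$$\operatorname{Re}\frac1D=\frac1{2\pi}\left[\frac{\pi+\eta}{\ell^2+(\pi+\eta)^2}+\frac{\pi-\eta}{\ell^2+(\pi-\eta)^2}\right]\ge\frac1{\ell^2+30}.$$
Let $J_0$ be $J$ with $g$ replaced by $1$. We have $|J_0|\le\pi/\sqrt{4.8}$ if $\varepsilon=0$, and $|J_0|\le N/(4.8(N-1))$ if $\varepsilon=1$. Moreover,
$$\operatorname{Re}J_0\ge\int_0^\infty\frac{\sigma^{\varepsilon-1}e^{-\sigma}}{\ell^2+30}\,d\sigma\ge\frac1{45q}.$$
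To verify the last inequality, note that $0<\log|w|\le3+\log q$.

- For $\varepsilon=0$, restrict to $\sigma\le1$ and use $\ell^2+30\le(|\ell|+5.5)^2$. The integral is at least $1/(e(8.5+\log q))$.
- For $\varepsilon=1$, apply Jensen's inequality. With Euler's constant $\gamma_E$,
$$30+\int_0^\infty\ell^2e^{-\sigma}d\sigma=30+(\log|w|+\gamma_E)^2+\frac{\pi^2}{6}\le31.65+(3.58+\log q)^2\le45q.$$

For $n\ge99$,
$$\sum_{1\le l\le n/2}\binom nl^{-1}\le\frac1n+\binom n2^{-1}+\frac n2\binom n3^{-1}\le\frac{1.06}{n}.$$
Evaluating beta integrals therefore gives
$$|J-J_0|\le\frac4{4.8}\,\frac{N^\varepsilon}{N-1}\sum_{j=1}^{k-\nu}\binom{N-2}{j+\varepsilon-1}^{-1}\le\frac4{4.8}\cdot\frac{1.1}{N}<\frac{0.01}{q}.$$
Consequently,
$$\operatorname{Re}J\ge0.012/q,\qquad|J|\le1.5.\tag{3.3}$$

Using principal logarithms, define the continuous map
$$\Phi(\zeta)=(4q+\varepsilon)\pi i+\log J(z)-\varepsilon\log w-\log g(e^z).$$
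We have $|\arg J|<\pi/2$ and $|\arg g(e^z)|\le\pi/6$. By (2.6), (3.1) and (3.3),
$$-7.9-2\log q\le\operatorname{Re}\Phi\le\log3,\qquad4q\pi-2.1\le\operatorname{Im}\Phi\le4q\pi+4.1.$$
Hence $\Phi(\mathcal R)\subset\mathcal R$. Brouwer's theorem gives a fixed point, which satisfies (3.2). By Lemma 2.2 the corresponding $z$ is an eigenvalue, and (3.1) locates it. ∎

### 3.2 Eigenvalue distribution

Let
$$\Gamma=\{\log(2\cos\eta)+i\eta:\ \pi/3<|\eta|<\pi/2\}.$$
This is the part of the curve $|1-e^z|=1$ with $\operatorname{Re}z<0$ and $|\operatorname{Im}z|<\pi$. Its two branches run from $\pm i\pi/3$ to $-\infty\pm i\pi/2$.

**Theorem 3.2.** *Let $\varphi$ be continuous with compact support in the open left half-plane. As $k\to\infty$, uniformly in $m\ge k$,*
$$\frac1k\sum_\lambda\varphi(\lambda)\longrightarrow\frac1\pi\int_{\pi/3<|\eta|<\pi/2}\varphi\big(\log(2\cos\eta)+i\eta\big)\,d\eta,$$
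*where $\lambda$ runs over the eigenvalues of the BVM with multiplicity. In particular, at least $(1/3-o(1))k$ of them have negative real parts.*

*Proof.* Take any sequence $m_k\ge k$, and write $F_k,J_k$ for the corresponding functions. Let $\Omega$ be a bounded open rectangle that contains $-2$ and $\operatorname{supp}\varphi$ and has closure in the open left half-plane.

For large $k$, Lemmas 2.1 and 2.2 show that $F_k$ is analytic on $\Omega$ and that $|g_j|\le C_0$ there, with $C_0\ge1$ independent of $k$. The functions $z\mapsto g(e^z)$ thus form a normal family. It suffices to treat a subsequence on which they converge. By (2.6) at $z=-2$, the limit is not identically zero, so its zeros are isolated.

We claim that $|J_k(z)|=e^{o(k)}$ for each $z\in\Omega$ with $|\eta|\ne\pi$. Choose $t_0\in(0,1/2)$, independent of $k$, such that
$$\big|g(-t)(\log t)^2/D(t)-1\big|\le\tfrac12,\qquad 0<t\le t_0.$$
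The contribution of $(0,t_0]$ to $J_k$ then has modulus between $1/2$ and $3/2$ times
$$N^\varepsilon\int_0^{t_0}\frac{t^{\varepsilon-1}\,dt}{(1+t)^N(\log t)^2}.$$
This quantity is bounded above. Restricting to $[1/(2N),1/N]$ bounds it below by a constant times $(\log N)^{-2}$. For $t\ge t_0$, since $\deg g\le k/2$,
$$\frac{t^\varepsilon|g(-t)|}{(1+t)^N}\le C_0k\,\frac{\max\{1,t\}^{k/2}}{(1+t)^k}\le C_0k(1+t_0)^{-k}.$$
As $1/(tD(t))$ is integrable, the rest of $J_k$ is exponentially small. This proves the claim.

By (2.7), for almost every $z\in\Omega$,
$$\frac1k\log|F_k(z)|\longrightarrow V(z)=\begin{cases}\max\{0,-\log|1-e^z|\},&|\eta|<\pi,\\0,&|\eta|\ge\pi.\end{cases}$$
Evaluating (2.8) on a small fixed circle about $1$ gives $|F_k|\le C_1^k$ on $\Omega$. So the subharmonic functions $k^{-1}\log|F_k|$ are uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [12, Theorem 4.1.9]. Applying this to every subsequence shows that the convergence to $V$ holds in $L^1_{\rm loc}(\Omega)$.

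Now apply $\Delta/(2\pi)$. The zero counting measures of $F_k$, divided by $k$, converge to $\Delta V/(2\pi)$ as distributions. Being nonnegative, they also converge against $\varphi$.

The function $V$ vanishes for $|\eta|\ge\pi/2$, and $z\mapsto1-e^z$ is conformal and nonzero on the half-strip $\xi>0$, $|\eta|<\pi$. So $\Delta V/(2\pi)$ is the pullback of the measure $d\vartheta/(2\pi)$ on the unit circle. On $\Gamma$ we have $1-e^z=-e^{2i\eta}$, so this pullback is $d\eta/\pi$. Its total mass is $1/3$, which gives the last assertion. ∎

**Remark 3.1.** Every sector about the negative real axis meets $\Gamma$. At high order it therefore contains a value $\lambda$ for which the discretization of $\dot y=(\lambda/\tau)y$ is singular. The additional equations are responsible: by Lemma 2.1, the pure Toeplitz sections of $L$ are nonsingular at these points.

### 3.3 Divergence analysis of the MSKP method

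Failure of (H) removes a sufficient condition for convergence. We now show that no choice of parameters repairs the iteration. Let $\rho$ denote the spectral radius.

**Theorem 3.3.** *There is an absolute constant $k_0$ with the following property. Let $m\ge k$, and let $\tau M^{-1}K$ have eigenvalues $\mu_1\in[0,1]$ and $\mu_2\in[12,\infty)$. Whenever (1.1) is defined:*

1. *if $k\ge100$, then $\rho(T(\alpha,\beta,0))>1$ for all $\alpha,\beta>0$;*
2. *if $k\ge k_0$, then $\rho(T(\alpha,\beta,\omega))>1$ for all $\alpha,\beta>0$ and $0\le\omega<2$.*

*Proof.* If $Ay=\lambda By$ and $\tau Kx=\mu Mx$, then $y\otimes x$ is an eigenvector of $T$ with eigenvalue
$$p(\lambda,\mu)=1-\frac{(\alpha+\beta)(2-\omega)}{2(\mu+\beta)}\cdot\frac{\lambda+\mu}{\lambda+\alpha}.\tag{3.4}$$
Let $\mathcal D(s,t)$ be the open disc whose diameter has endpoints $-s$ and $-t$.

(1) The eigenvalue $\lambda=-\xi+i\eta$ of Theorem 3.1 lies in $\mathcal D(\mu_1,\mu_2)$, because
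$$(\xi-\mu_1)(\mu_2-\xi)\ge0.6\cdot8.8>2.25^2\ge\eta^2.$$
For $\omega=0$ we have $p(\lambda,\mu)=R(-\mu)/R(\lambda)$, where $R(s)=(s+\alpha)/(s-\beta)$. This real Möbius map has its pole outside the closed disc. It therefore maps $\mathcal D(\mu_1,\mu_2)$ onto the disc whose diameter has endpoints $R(-\mu_1)$ and $R(-\mu_2)$. Hence $|R(\lambda)|<\max_j|R(-\mu_j)|$, and $|p(\lambda,\mu_j)|>1$ for some $j$.

(2) The discs $\mathcal D(1,4.5)$ and $\mathcal D(4.5,8)$ have radius $1.75>\pi/2$, so both meet $\Gamma$. By Theorem 3.2, there is $k_0$ such that they contain eigenvalues $\lambda_1$ and $\lambda_2$, respectively, for all $m\ge k\ge k_0$.

If $\alpha\ge4.5$, then $\lambda_1\in\mathcal D(\mu_1,\alpha)$. Otherwise $\lambda_2\in\mathcal D(\alpha,\mu_2)$. In either case, for the corresponding $j$,
$$\operatorname{Re}\frac{\lambda_j+\mu_j}{\lambda_j+\alpha}<0.$$
By (3.4), $\operatorname{Re}p(\lambda_j,\mu_j)>1$. ∎

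**Remark 3.2.** The argument for (1) works at any order. One eigenvalue with negative real part makes GKPS diverge for all $\alpha,\beta>0$, once $\mu_1$ is small enough and $\mu_2$ is large enough.

## 4. Examples

In this section, we return to the first test problem of [2] and to the time discretization used there. Both are treated analytically.

### 4.1 2D diffusion equation

Take $M=I$, and let $K$ be the five-point Dirichlet discretization of $-\Delta$ on the unit square with mesh size $h$. Its smallest eigenvalue is at most $2\pi^2$, and its largest is at least $4/h^2$. Theorem 3.3 therefore applies whenever
$$3h^2\le\tau\le1/20.$$
In this range and for $k\ge k_0$, no method of selecting parameters, learned or exhaustive, can make the stationary MSKP iteration converge.

### 4.2 The fifth-order generalized Adams method

At order five the conclusion is the opposite. We use an energy estimate with a modified boundary norm, as in summation-by-parts methods [13].

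**Theorem 4.1.** *GAM-5 satisfies (H) for every $m\ge6$.*

*Proof.* Let $y$ be real with $y_0=0$, extended as in Section 2.1. Put $\delta_n=y_n-y_{n-1}$, $e_n=\delta_{n+1}-2\delta_n+\delta_{n-1}$ and $f_n=720(By)_n$. The main formula has weights $(-19,346,456,-74,11)/720$, so
$$f_n=360(y_{n-1}+y_n)-30(\delta_{n+1}-\delta_{n-1})+11(e_{n+1}-e_n),\qquad 1\le n\le m.$$
Multiplying by $2\delta_n$ gives
$$2\delta_nf_n=\mathcal E_n-\mathcal E_{n-1}+11e_n^2,\tag{4.1}$$
where
$$\mathcal E_n=720y_n^2-60\delta_n\delta_{n+1}+22\delta_ne_{n+1}-11(\delta_{n+1}-\delta_n)^2.$$
Choose the positive definite matrix
$$H=\operatorname{diag}\Big(\frac32,\frac{17}{16}\Big)\oplus I_{m-4}\oplus\frac1{16}\begin{bmatrix}15&2\\2&5\end{bmatrix}.$$
Summing (4.1) gives
$$2f^TH\delta=\Theta_L+\Theta_R+11\sum_{n=4}^{m-3}e_n^2,\tag{4.2}$$
with boundary terms $\Theta_L$ and $\Theta_R$ computed as follows.

*Left end.* Put $x_L=(u,v,p,q)^T=(\delta_1,\delta_2-\delta_1,e_1,e_2)^T$. Since $y_n$ is quartic for $n\le4$, we have $e_3=2q-p$. Also $\delta_0=u-v+p$ and
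$$f_1=360u-60v+19p+11q,\qquad f_2=1080u+300v-11p-19q.$$
Thus
$$\Theta_L=-\mathcal E_0+11\sum_{n=1}^3e_n^2+uf_1+\tfrac18(u+v)f_2=\tfrac1{16}x_L^TS_Lx_L,$$
$$S_L=\begin{bmatrix}8880&420&445&69\\420&776&-11&-19\\445&-11&176&-352\\69&-19&-352&880\end{bmatrix}.$$

*Right end.* Put $x_R=(Y,u,v,p,q)^T=(y_m,\delta_m,\delta_m-\delta_{m-1},e_m,e_{m-1})^T$. Then $e_{m-2}=2q-p$, $e_{m+1}=2p-q$, $\delta_{m+1}=u+v+p$, and
$$f_{m-1}=720Y-1080u+300v+11p+19q,\qquad f_m=720Y-360u-60v-19p-11q.$$
Thus
$$\Theta_R=\mathcal E_m+11\sum_{n=m-2}^me_n^2+\tfrac18\big[(u+v)f_{m-1}-(9u+2v)f_m\big]=\tfrac1{16}x_R^TS_Rx_R,$$
$$S_R=\begin{bmatrix}11520&-5760&-720&0&0\\-5760&3360&0&54&-58\\-720&0&664&-127&41\\0&54&-127&176&-352\\0&-58&41&-352&880\end{bmatrix}.$$

The pivots of Gaussian elimination, rounded to one decimal, are $8880,\ 756.1,\ 152.3,\ 45.0$ for $S_L$ and $11520,\ 480,\ 349,\ 148.5,\ 66.3$ for $S_R$. Both matrices are therefore positive definite. If (4.2) vanishes, then $x_L=0$ and $e_1=\dots=e_m=0$, so $y=0$.

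Let $\hat A,\hat B$ be $A,B$ with row and column $0$ removed, so that $\det(A-\lambda B)=\det(\hat A-\lambda\hat B)$. We have shown that $\hat B^TH\hat A$ has a positive definite symmetric part. In particular, $\hat B$ is nonsingular. If $\hat Ay=\lambda\hat By$ with complex $y\ne0$, then
$$(\operatorname{Re}\lambda)\,(\hat By)^*H(\hat By)=\operatorname{Re}\big(y^*\hat B^TH\hat Ay\big)>0.\qquad∎$$

## 5. Conclusion and future work

With the standard additional equations, GAMs and GBDFs violate (H) for all $k\ge100$, however many time steps are taken. For spatial spectra that meet $[0,1]$ and $[12,\infty)$, this defeats every choice of GKPS parameters, and at sufficiently high order every choice of MSKP parameters. The method GAM-5 satisfies (H) for all $m\ge6$.

Three questions remain open.

1. We have not found the smallest order at which (H) fails on every grid. The case $m=k$ in [7] suggests that $100$ is far from sharp. We have also not computed $k_0$.
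2. Theorem 3.2 does not count eigenvalues that approach the imaginary axis or infinity, so $(1/3-o(1))k$ is proved only as a lower bound for the total.
3. Our results do not cover other additional equations or Krylov acceleration. It would be useful to find closures of width $O(k)$ that restore (H) at every order.
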